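# Sharp dependence of deterministic MADAGRAD on a small learning-rate floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** MADAGRAD gives each parameter its own learning rate: a secant ratio, clipped to $[\epsilon,1]$ and multiplied by a step size $\gamma$. Its published deterministic guarantees deteriorate like $\epsilon^{-2}$, and the general theory of scaled gradient methods improves this only to $\epsilon^{-1}$. We determine the true dependence as $\epsilon\to0$, for exact gradients, $L$-smooth cost functions and constant $\gamma<2/L$. Let $\Lambda=\log(1/\epsilon)/\log\log(1/\epsilon)$. For fixed $\gamma$ and non-convex functions bounded below, the best asymptotic constant in the $\mathcal O(1/K)$ bound on the squared gradient norm is $(1+o(1))\gamma L^2\Lambda^2/\pi^2$. The matching examples have three variables. Optimizing $\gamma$ lowers this constant to order $\log(1/\epsilon)$, and no further. For fixed $\gamma$ and $\mu$-strongly convex functions, $\mathcal O(\mu^{-1}\Lambda^2/\log^2\Lambda)$ iterations halve the optimality gap. This order is optimal when $\mu$ is sufficiently small in terms of $\epsilon$ and the dimension is unrestricted.

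*Keywords:* Gradient descent optimization; Adaptive learning rate; Diagonal secant methods; Lower bounds

## 1. Introduction

Element-wise learning rates are a cheap way to adapt gradient descent to a cost function. MADAGRAD (Saab, Saab, Phoha, Zhu, & Ray, 2022) computes them by dividing the last change in each parameter by the last change in its partial derivative. This ratio can be very small because the *other* parameters have moved, so the method imposes a floor $\epsilon$.

The analysis of Saab et al. treats every learning rate as if it might stay at the floor. Their Theorems 1 and 2 require $\gamma<2\epsilon/L$. The best resulting contraction factor is $1-\mu\epsilon^2/L$, and the best non-convex constant is $2L/\epsilon^2$. Yet their deterministic experiments use $\gamma=1$ and drop the floor altogether. It is therefore natural to ask how much of this dependence on $\epsilon$ is real.

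We show that, for exact gradients and $\gamma<2/L$, it is polylogarithmic and cannot be removed. The secant rule updates each learning rate multiplicatively. A stalled coordinate whose partial derivative varies on the time scale $n$ gains a factor of order $\gamma n$ per iteration. It recovers when $(\gamma n)^n\approx1/\epsilon$, that is, after $n\approx\Lambda$ iterations. However, each zero of the partial derivative sends the learning rate back to the floor. Our upper and lower bounds measure the cost of repeating this process.

### 1.1. Related work

Scalar secant step sizes are due to Barzilai and Borwein (1988). Element-wise versions include Quickprop (Fahlman, 1988), the multivariate spectral gradient method (Han, Yu, & Guan, 2008) and the diagonal method of Park, Dhar, Boyd, and Shah (2020). General rates for variable-metric methods use only the extreme eigenvalues of the scaling; see, e.g., Uschmajew and Vandereycken (2021). Here this gives a loss of order $1/\epsilon$, as in (5) below. No argument using only the clipping interval can do better, since it must allow all learning rates to equal $\gamma\epsilon$.

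The closest recent work is Li and Yuan (2026). They bound the time that diagonal secant updates need to learn the Hessian diagonal, assuming that enough of the ratios are reliable, and derive contraction factors. We make no reliability or weak-coupling assumption. We know of no earlier bound for this method that is polylogarithmic in $1/\epsilon$, nor of a matching lower bound.

Our proofs borrow several ideas. Bounding a gradient by its variation between visits to each coordinate is standard for cyclic coordinate descent (Beck & Tetruashvili, 2013; Sun & Hong, 2015). Lemma 3 is modelled on the Marcinkiewicz integral (Stein, 1970). The examples are completed by the interpolation theorems of Taylor, Hendrickx, and Glineur (2017a, 2017b) and Drori and Shamir (2020). Goujaud, Taylor, and Dieuleveut (2023) used rotationally symmetric interpolation data for the heavy-ball method.

### 1.2. Contributions

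All results concern exact gradients, fixed $L$, constant $\gamma\in(0,2/L)$ and small $\epsilon$. Write

$$\Lambda=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},\qquad N=\frac{\Lambda^2}{\log^2\Lambda}.$$

- *Smooth and strongly convex:* For fixed $\gamma$, the optimality gap decays at least as fast as $\exp(1-c\mu k/N)$ (Theorem 1). For sufficiently small $\mu$ and unrestricted dimension, the order of the exponent is optimal (Theorem 3).
- *Smooth and non-convex:* For fixed $\gamma$, the worst-case constant defined in (2) is $(1+o(1))\gamma L^2\Lambda^2/\pi^2$ (Theorems 2(a) and 4(a)).
- *Limit of tuning:* The infimum of this constant over $\gamma\in(0,2/L)$ has order $\log(1/\epsilon)$. The choice $\gamma=1/\log(1/\epsilon)$ attains that order (Theorems 2(b) and 4(b)).

## 2. The adaptive method

Let $f:\mathbb R^d\to\mathbb R$ be bounded below and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. We write $|\cdot|$ for the Euclidean norm, and call $f$ $\mu$-strongly convex if $f-\frac\mu2|\cdot|^2$ is convex. Put

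$$g_k=\nabla f(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad \Delta=f(x_0)-\inf f.$$

Starting from $x_{-1}$ and $x_0$, MADAGRAD computes

$$x_{k+1}=x_k-\gamma\chi_k\odot g_k,\qquad (\chi_k)_i=\min\Big\{1,\max\Big\{\epsilon,\frac{|(s_{k-1})_i|}{|(y_{k-1})_i|}\Big\}\Big\},\tag{1}$$

where $\odot$ is the element-wise product. We read $a/0=\infty$ for $a>0$. In the case $0/0$, any value in $[\epsilon,1]$ may be used, and no result depends on this choice.

For non-convex functions we study

$$W(\epsilon,\gamma)=\limsup_{K\to\infty}\ \sup\ \frac{(K+1)\min_{0\le k\le K}|g_k|^2}{\Delta}.\tag{2}$$

The supremum runs over all dimensions, all such $f$, and all starting pairs with $\Delta>0$.

We use three published facts. A function *interpolates* a finite family $(x_i,g_i,f_i)$ if it has value $f_i$ and gradient $g_i$ at each $x_i$.

**Fact 1** (Taylor et al., 2017b; Drori & Shamir, 2020, Theorem 7)**.** A finite family has an $L$-smooth interpolant if and only if, for all $i,j$,

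$$f_i-f_j-\tfrac12\langle g_i+g_j,x_i-x_j\rangle\ge\tfrac1{4L}|g_i-g_j|^2-\tfrac L4|x_i-x_j|^2.\tag{3}$$

The interpolant can be chosen with minimum value $\min_i\big(f_i-|g_i|^2/(2L)\big)$.

**Fact 2** (Taylor et al., 2017a)**.** Let $0<\mu<L$ and $D_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle$. A finite family has an $L$-smooth, $\mu$-strongly convex interpolant if and only if, for all $i,j$,

$$2(L-\mu)D_{ij}\ge|g_i-g_j|^2+\mu L|x_i-x_j|^2-2\mu\langle g_i-g_j,x_i-x_j\rangle.$$

The inner product equals $D_{ij}+D_{ji}$. Hence, for $\mu\le L/2$, it suffices that

$$D_{ij}\ge\tfrac1L|g_i-g_j|^2+\mu|x_i-x_j|^2\quad\text{for all }i,j.\tag{4}$$

**Fact 3** (Fan, Taussky, & Todd, 1955)**.** If $z_0=z_n=0$, then $\sum_{k=0}^{n-1}(z_{k+1}-z_k)^2\ge4\sin^2\frac{\pi}{2n}\sum_{k=0}^nz_k^2$.

## 3. Global convergence

Assume $0<\gamma<2/L$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$ and $\gamma$ and may change from line to line. For a sequence $z$, let $\|z\|^2=\sum_{k\ge0}|z_k|^2$.

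Set $E=\sum_{k\ge0}\sum_i|(s_k)_i(g_k)_i|=-\sum_{k\ge0}\langle g_k,s_k\rangle$. Since $\epsilon\le(\chi_k)_i\le1$ and $f(x_{k+1})-f(x_k)\le\langle g_k,s_k\rangle+\frac L2|s_k|^2$, we have

$$\|s\|^2\le\gamma E,\qquad\|y\|\le L\|s\|,\qquad\gamma\epsilon\|g\|^2\le E\le\frac{\Delta}{1-\gamma L/2}.\tag{5}$$

*Motivation:* To improve (5), we show that every partial derivative is nearly zero somewhere in each window of about $\Lambda$ iterations. Fact 3 then bounds the gradient by its variation. Only slow variation matters, so we work with the averages

$$\bar s_k=\frac{x_{k+m}-x_k}m,\qquad\bar y_k=\frac{g_{k+m}-g_k}m,$$

where $m\ge1$ is an integer.

**Lemma 1.** *For each coordinate $i$ and each set $I$ of $n$ consecutive nonnegative integers,*

$$n\min_{k\in I}(g_k)_i^2\le\epsilon^{-2/n}\gamma^{-2}\sum_{k\in I}\big((s_k)_i^2+(y_k)_i^2\big).$$

**Proof.** Omit the index $i$. By (1),

$$\gamma\chi_k|g_k|=|s_k|\le\chi_{k+1}\max\{|s_k|,|y_k|\}.$$

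Multiply over $k\in I$. The learning rates telescope, giving $\gamma^n\prod_I|g_k|\le\epsilon^{-1}\prod_I\max\{|s_k|,|y_k|\}$. Raise this to the power $2/n$ and apply the arithmetic–geometric mean inequality. □

**Lemma 2.** *For $n\ge2$ and $m\ge1$, let $R=\epsilon^{-1/n}\gamma^{-1}(\|s\|+\|y\|)+m\sqrt n\,\|y\|$. Then*

$$\|g\|\le n\|\bar y\|+5R,\qquad\Big(\sum_{k\ge n}|g_k|^2\Big)^{1/2}\le\frac{\|\bar y\|}{2\sin\frac\pi{2n}}+5R.$$

**Proof.** Let $h_k$ be the mean of $g_k,\dots,g_{k+m-1}$. Then $h_{k+1}-h_k=\bar y_k$ and $\|g-h\|\le m\|y\|\le R$.

Fix a coordinate, omit its index, and put

$$r_k^2=2\epsilon^{-2/n}\gamma^{-2}(s_k^2+y_k^2)+2n(g_k-h_k)^2\qquad(k\ge0).$$

Call $t\ge0$ *good* if $nh_t^2\le\sum_{|k-t|<n}r_k^2$. By Lemma 1, any $n$ consecutive indices include a good one, namely one that minimizes $g_t^2$.

Let $t_1<n$ be the first good index, and let $t_{j+1}$ be the last good index in $(t_j,t_j+n]$. Then $t_{j+2}>t_j+n$. Each $k$ is therefore at distance less than $n$ from at most four of the $t_j$, so $n\sum_jh_{t_j}^2\le4\|r\|^2$.

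Let $l$ interpolate $h$ linearly between the $t_j$ and be constant on $[0,t_1]$. Then $\|l\|^2\le2n\sum_jh_{t_j}^2\le8\|r\|^2$. On $[t_j,t_{j+1}]$, the sequence $h-l$ vanishes at both ends, and its increments are the $\bar y_k$ minus their mean. Fact 3 gives the first inequality below, and Cauchy–Schwarz gives the second:

$$\sum_{k\ge t_1}(h_k-l_k)^2\le\frac{\sum_{k\ge t_1}\bar y_k^2}{4\sin^2\frac\pi{2n}},\qquad\sum_{k<t_1}(h_k-l_k)^2\le n^2\sum_{k<t_1}\bar y_k^2.$$

Now sum over the coordinates. We obtain $\|r\|^2\le2R^2$, hence $\|l\|\le4R$. Both claims follow from $g=(h-l)+l+(g-h)$ and $2\sin\frac\pi{2n}\ge1/n$. □

The next lemma uses the fact that a coordinate cannot move cheaply while its partial derivative is large. Consequently, the averaged steps and gradient changes are nearly orthogonal at most scales $m$. Convexity limits how nearly orthogonal they can be.

**Lemma 3.** *Let $b_m=\sum_{k\ge0}\langle g_{k+m}-g_k,x_{k+m}-x_k\rangle$.*

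*(a) We have $\sum_{m\ge1}|b_m|/m^3\le C\Delta$.*

*(b) If $f$ is convex, then $\|\bar y\|^2\le C\Delta/\log^2m$ for every $m\ge2$.*

**Proof.** For $p\in\{0,1\}$, put

$$w_m=m^{-3}\log^p(em),\qquad V(\tau)=\sum_{m\ge\max\{1,|\tau|\}}w_m\quad(\tau\in\mathbb Z).$$

For $\tau\ne0$ we have $V(\tau)\le C\tau^{-2}\log^p(e|\tau|)$. Let $\ell(\omega)=\log(2\pi/|\omega|)$ for $0<|\omega|\le\pi$. Splitting the sum at $|\tau|=\pi/|\omega|$ gives

$$0\le\sum_\tau V(\tau)(1-\cos\tau\omega)\le C|\omega|\ell(\omega)^p.\tag{6}$$

Let $a_k$ and $\sigma_k$ be the element-wise absolute values of $g_k$ and $s_k$. Extend $a$ evenly to $\mathbb Z$. In this proof, a hat denotes the Fourier transform of the even extension of a sequence. Expanding $x_{k+m}-x_k$ into steps yields

$$|b_m|\le\sum_{k\ge0}\sum_{u=k}^{k+m-1}\langle\sigma_u,a_k+a_{k+m}\rangle\le\sum_{u\ge0}\sum_{|v-u|\le m}\langle\sigma_u,a_v\rangle.$$

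Thus $\sum_mw_m|b_m|\le\sum_{u\ge0}\langle\sigma_u,(V*a)_u\rangle$. Write $V*a$ as $\big(\sum_\tau V(\tau)\big)a$ plus a remainder. The first part contributes at most $CE$. Bounding the remainder by (6) and Parseval's identity, we get

$$\sum_mw_m|b_m|\le CE+C\|s\|\Big(\int_{-\pi}^\pi\omega^2\ell(\omega)^{2p}|\hat a(\omega)|^2\,d\omega\Big)^{1/2}.\tag{7}$$

For $p=0$, the integral is at most $C\|y\|^2$, because $|a_{k+1}-a_k|\le|y_k|$ for $k\ge0$. Together with (5), this proves (a).

Now take $p=1$ and define $H(z)=\sum_mw_m\sum_{k\ge0}|z_{k+m}-z_k|^2$. Since $w_m$ decreases, the same sum over $k\in\mathbb Z$ for the even extension of $z$ is at most $4H(z)$. Moreover,

$$\sum_mw_m|e^{\mathrm im\omega}-1|^2\ge\frac{4\omega^2}{\pi^2}\sum_{m\le\pi/|\omega|}\frac{\log(em)}m\ge c\,\omega^2\ell(\omega)^2.$$

Hence, for square-summable $z$,

$$\int_{-\pi}^\pi\omega^2\ell(\omega)^2|\hat z(\omega)|^2\,d\omega\le CH(z).\tag{8}$$

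A convex $L$-smooth function satisfies $|g_{k+m}-g_k|^2\le L\langle g_{k+m}-g_k,x_{k+m}-x_k\rangle$. Since $H(a)\le H(g)<\infty$, (7) and (8) give

$$H(g)\le L\sum_mw_mb_m\le CE+C\|s\|H(g)^{1/2}.$$

Therefore $H(g)\le C\Delta$.

Finally, $\|\bar y\|^2\le\int_{-\pi}^\pi\min\{|\omega|,2/m\}^2|\hat g|^2\,d\omega$. Considering $|\omega|\le m^{-1/2}$ and $|\omega|>m^{-1/2}$ separately shows that $\min\{|\omega|,2/m\}\le C|\omega|\ell(\omega)/\log m$. Now (8) proves (b). □

Let $n$ be the least integer $n\ge3$ with $\epsilon^{-1/n}\le n/\log n$, equivalently $n\log(n/\log n)\ge\log(1/\epsilon)$. As $\epsilon\to0$ with $\gamma$ fixed, this choice and (5) give

$$n=(1+o(1))\Lambda,\qquad R\le\frac{Cn}{\log n}\sqrt\Delta\quad\text{whenever }m\le n^{1/4}.\tag{9}$$

### 3.1. Smooth and strongly convex functions

**Theorem 1.** *Fix $L$ and $\gamma\in(0,2/L)$. There is $c>0$ such that, for all sufficiently small $\epsilon$, every $L$-smooth, $\mu$-strongly convex $f$ and every starting pair satisfy*

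$$f(x_k)-\min f\le\exp(1-c\mu k/N)\,\Delta\qquad(k\ge0).$$

**Proof.** Take $m=\lfloor n^{1/4}\rfloor$. Lemmas 2 and 3(b), with (9), give $\|g\|^2\le CN\Delta$. Let $\Delta_k=f(x_k)-\min f$. Applying this bound from the starting pair $(x_{k-1},x_k)$, we get

$$2\mu\sum_{j\ge k}\Delta_j\le\sum_{j\ge k}|g_j|^2\le CN\Delta_k.$$

The sequence $\Delta_k$ is non-increasing. Hence $\Delta_{k+r}\le\Delta_k/e$ for $r=\lfloor eCN/(2\mu)\rfloor$, and $r\ge1$ for small $\epsilon$ because $\mu\le L$. Thus $\Delta_k\le e^{1-k/r}\Delta$. □

### 3.2. Smooth and non-convex functions

**Theorem 2.** *Fix $L$ and let $\epsilon\to0$.*

*(a) For fixed $\gamma\in(0,2/L)$, $W(\epsilon,\gamma)\le(1+o(1))\gamma L^2\Lambda^2/\pi^2$.*

*(b) For $\gamma=1/\log(1/\epsilon)$, $W(\epsilon,\gamma)\le C\log(1/\epsilon)$, where $C$ depends only on $L$.*

**Proof.** (a) By Lemma 3(a), some $m\le n^{1/4}$ satisfies $|b_m|/m^2\le C\Delta/\log n$. Fix this $m$. Inequality (3) and $-\langle g_k,s_k\rangle\ge|s_k|^2/\gamma$ give $f(x_k)-f(x_{k+1})\ge Q(s_k,y_k)$, where

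$$\begin{aligned}Q(s,y)&=\Big(\frac1\gamma-\frac L4\Big)|s|^2+\frac{|y|^2}{4L}-\frac{\langle s,y\rangle}2\\&=\Big(\frac1\gamma-\frac L2\Big)|s|^2+\frac{|y-Ls|^2}{4L}.\end{aligned}$$

The second expression shows that $Q$ is nonnegative and convex. By Jensen's inequality, $\sum_kQ(\bar s_k,\bar y_k)\le\sum_kQ(s_k,y_k)\le\Delta$. Substituting $|\bar s_k|\ge|\bar y_k|/L$ in the first expression, we obtain

$$\frac{\|\bar y\|^2}{\gamma L^2}\le\Delta+\frac{b_m}{2m^2}\le\Big(1+\frac C{\log n}\Big)\Delta.$$

Lemma 2 and (9) now give, uniformly in $f$ and the starting pair,

$$\sum_{k\ge n}|g_k|^2\le(1+o(1))\frac{\gamma L^2\Lambda^2}{\pi^2}\,\Delta.$$

The left side is at least $(K+1-n)\min_{k\le K}|g_k|^2$. Let $K\to\infty$.

(b) Apply Lemma 2 with $m=1$ and, this time, $n=\lceil1/\gamma\rceil$. Then $\epsilon^{-1/n}\le e$, so $\|g\|\le C\|s\|/\gamma$ with $C$ depending only on $L$. Once $\gamma L\le1$, (5) gives $\|s\|^2\le2\gamma\Delta$. Hence $\|g\|^2\le C\Delta/\gamma$. □

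## 4. Lower bounds and discussion

In both constructions we prescribe the gradients, let (1) determine the iterates, and then interpolate.

### 4.1. Smooth strongly convex functions

**Theorem 3.** *Fix $L$ and $\gamma\in(0,2/L)$. There is $C>0$ such that, for each sufficiently small $\epsilon$, some $\mu_0=\mu_0(\epsilon,\gamma,L)>0$ has the following property. For every $\mu\in(0,\mu_0)$ and every $K$, there are a dimension $d$, an $L$-smooth, $\mu$-strongly convex $f$ on $\mathbb R^d$, and a starting pair with $\Delta>0$ such that*

$$f(x_k)-\min f\ge\exp(-C\mu k/N)\,\Delta\qquad(0\le k\le K).$$

We build the example from scalar pieces. A *profile* is a finitely supported sequence $G:\mathbb Z\to\mathbb R$, regarded as the history of one partial derivative. Rule (1) determines its steps $S(u)=-\gamma\chi(u)G(u)$, because $\chi=\epsilon$ at every nonzero entry that follows a zero. The case $0/0$ affects only entries where $G=0$. The positions are $X(u)=-\sum_{v\ge u}S(v)$. Multiplying $G$ by a positive constant multiplies $S$ and $X$ by that constant.

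For $t\in\mathbb Z$, define

$$\Phi_G(t)=\sum_u\Big[G(u)\big(X(u)-X(u+t)\big)-\frac1L\big(G(u+t)-G(u)\big)^2\Big].\tag{10}$$

If every time shift of $G$ occupies its own coordinate, then $\Phi_G(t)$ is their total contribution to (4) at lag $i-j=t$, apart from the function values and the $\mu$ term.

One distinguished profile $G_*$, the *carrier*, will be repeated with period $P$. Its steps are denoted by $S_*$. We define $\Phi_*$ by (10) for the periodic extensions of $G_*$ and $S_*$, with $u$ running over one period and differences of $X$ read as sums of steps.

**Lemma 4.** *There are constants $\delta,c_1,c>0$ such that the following holds for all small $\epsilon$. There exist an integer $P$, a finite family $\mathcal F$ of profiles and a carrier $G_*$, each supported in an interval of fewer than $P$ integers containing $0$, such that:*

*(a) the numbers $\eta_0=P^{-1/2}\sum_uG_*(u)$ and $\zeta_0=-P^{-1/2}\sum_uS_*(u)$ are positive, $\eta_0\zeta_0=\delta$, and $\eta_0^2\ge cN$;*

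*(b) $\Psi(t):=\sum_{G\in\mathcal F}\Phi_G(t)+\Phi_*(t)-\delta t\ge c_1$ for every integer $t\ne0$.*

Part (a) provides a squared gradient of order at least $N$. Part (b) makes it compatible with convexity while $f$ falls by only $\delta$ per iteration. The lemma is proved in the Appendix.

**Proof of Theorem 3.** Fix $\epsilon$ and take the profiles of Lemma 4. Put $\lambda=8\delta\mu/\eta_0^2$ and $q=1-\lambda$. We let $\mu\to0$. The constants $c'$, $C'$ and those in $\mathcal O(\cdot)$ may depend on the profiles, but not on $\lambda$ or on time indices.

*The trajectory.* For each $G\in\mathcal F$ and $l\in\mathbb Z$, introduce a coordinate whose position and gradient at time $k$ are

$$q^l\big(X(k-l),\,G(k-l)\big).$$

Introduce also $P$ carrier coordinates, one for each residue modulo $P$. In each of them, use the sum of $q^l(X_*(k-l),G_*(k-l))$ over $l$ in that residue class. Successive carrier copies are separated by a zero gradient, so (1) holds in every coordinate. The resulting vectors are square summable, and

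$$x_k=q^kU^kx_0,\qquad g_k=q^kU^kg_0,$$

where $U$ shifts the coordinates by $l\mapsto l+1$.

Let $v$ be the unit vector with entries $P^{-1/2}$ on the carrier coordinates, so that $Uv=v$. Decompose

$$x_k=q^k\xi v+z_k,\qquad g_k=q^k\eta v+p_k,\qquad z_k,p_k\perp v.$$

As $\lambda\to0$, we have $\eta\to\eta_0$ and $\lambda\xi=\langle x_0-x_1,v\rangle\to\zeta_0$. Therefore $\nu:=\eta/\xi=(8+o(1))\mu$. Set $f_k=\frac12\nu\xi^2q^{2k}$, and add the minimizer $(x_\infty,g_\infty,f_\infty)=(0,0,0)$.

*The interpolation inequalities.* By self-similarity, it suffices to check (4) for $\{i,j\}=\{0,t\}$ with $1\le t\le\infty$. Put $\theta=1-q^t\in[\lambda,1]$. The left side of (4) minus the right side equals

$$\Big(\frac\nu2-\frac{\nu^2}L-\mu\Big)\xi^2\theta^2+\Big[\langle p_j,z_j-z_i\rangle-\frac{|p_i-p_j|^2}L\Big]-\mu|z_i-z_j|^2.\tag{11}$$

For small $\lambda$, the first term is at least $c'\theta^2/\lambda$.

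Suppose that $t$ is finite. Outside the carrier block, the bracket involves only the copies with $|l|\le P$ or $|l-t|\le P$. There are boundedly many, and each has weight $q^{2l}=1+\mathcal O(\theta)$. They contribute $\sum_{G\in\mathcal F}\Phi_G(i-j)+\mathcal O(\theta)$.

On the part of the carrier block orthogonal to $v$, the map $U-I$ is invertible. There $(qU-I)z_0$ is the projection of $s_0$, and the entries of $s_0$ and $p_0$ are Laurent polynomials in $q$. So, on this block, $z_0=\tilde z+\mathcal O(\lambda)$ and $p_0=\tilde p+\mathcal O(\lambda)$ for fixed vectors $\tilde z,\tilde p$. It follows that $z_t=U^t\tilde z+\mathcal O(\theta)$ and $p_t=U^t\tilde p+\mathcal O(\theta)$.

The vectors $U^k\tilde p$ and $U^{k+1}\tilde z-U^k\tilde z$ are the gradients and steps of the $P$ shifts of the periodic carrier, with their $v$-components $\eta_0$ and $-\zeta_0$ removed. The carrier block therefore contributes $\Phi_*(i-j)-\delta(i-j)+\mathcal O(\theta)$. By Lemma 4(b), the whole bracket is at least $c_1-C'\theta$. This also holds for $t=\infty$, where $\theta=1$ and the bracket is $\mathcal O(1)$.

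Outside the carrier block, only the copies with $-P\le l\le t+P$ move between times $0$ and $t$. Hence

$$|z_0-z_t|^2=\mathcal O\Big(1+\sum_{l=-P}^{t+P}q^{2l}\Big)=\mathcal O(\theta/\lambda),$$

and the last term of (11) is $\mathcal O(\theta)$. Altogether, (11) is at least $c_1-C'\theta+c'\theta^2/\lambda$. For small $\lambda$, this is nonnegative for every $\theta$.

*Reduction to finite dimension.* During $-1\le k\le K$, all but finitely many coordinates have zero gradient and constant position. Replace these by a single coordinate with zero gradient, whose position is their Euclidean norm. This preserves (1) and (4).

Apply Fact 2 to the indices $-1,\dots,K,\infty$. The interpolant has minimum $0$, and $f(x_k)=q^{2k}\Delta\ge e^{-4\lambda k}\Delta$. Finally, Lemma 4(a) gives $\lambda\le C\mu/N$ with $C$ independent of $\epsilon$. □

### 4.2. Smooth non-convex functions of three variables

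Here one coordinate advances at constant speed. The gradient in the other two rotates just fast enough to keep them stalled.

**Proposition 1.** *Let $n\ge2$ be even, and put*

$$\tau=\epsilon\max\{2,\gamma n\}^n,\qquad\delta=\frac{\pi^2}{\gamma L^2n^2}+\frac{4\tau}L.$$

*For every $K$, there are an $L$-smooth $f$ on $\mathbb R^3$ and a starting pair with $|g_k|\ge1$ for $0\le k\le K$ and $\Delta=\delta K+(1+\delta/\gamma)/(2L)$. In particular, $W(\epsilon,\gamma)\ge1/\delta$.*

**Proof.** For $k\in\mathbb Z$, prescribe

$$g_k=\Big(\sqrt{\delta/\gamma},\ \cos\frac{\pi k}n,\ \sin\frac{\pi k}n\Big),\qquad f_k=-\delta k,\qquad x_0=0.$$

In the first coordinate, $\chi_k=1$ is consistent with (1). In the other two, $y_k$ never vanishes, and the learning rate returns to $\epsilon$ after each zero of the gradient. Thus (1) determines all the $x_k$.

In the third coordinate, $|y_k|=d_k\sin\frac\pi{2n}\ge d_k/n$, where $d_k=2|\cos(\pi(k+\frac12)/n)|\in(0,2]$. Consequently,

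$$\chi_{k+1}\le\chi_k\max\{1,\gamma n/d_k\}\le\chi_k\max\{2,\gamma n\}/d_k.$$

Each factor $\max\{2,\gamma n\}/d_k$ is at least $1$. Evaluating the factorization of $z^n+1$ at $z=-1$ gives $\prod_{k=0}^{n-1}d_k=2$. Hence $\chi_k\le\tau$ for all $k$. The second coordinate is the third shifted by $n/2$, so it obeys the same bound.

Now let $|i-j|=m\ge1$. On the left of (3), the first coordinate cancels $f_i-f_j$ exactly. The other two contribute at least $-\gamma\tau m$. The right side is at most

$$\frac{\pi^2m^2}{4Ln^2}-\frac{L\gamma\delta m^2}4=-\gamma\tau m^2.$$

So (3) holds, and Fact 1 applied to $k=-1,\dots,K$ gives $f$. □

**Theorem 4.** *Fix $L$ and let $\epsilon\to0$.*

*(a) For fixed $\gamma\in(0,2/L)$, $W(\epsilon,\gamma)=(1+o(1))\gamma L^2\Lambda^2/\pi^2$.*

*(b) We have $\inf_{0<\gamma<2/L}W(\epsilon,\gamma)=\Theta(\log(1/\epsilon))$.*

*Both statements remain true if (2) is restricted to $d\le3$.*

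**Proof.** The upper bounds are Theorem 2.

(a) Fix $\beta\in(0,1)$ and take even $n\sim\beta\Lambda$ in Proposition 1. Then $\tau=\epsilon^{1-\beta+o(1)}=o(n^{-2})$, so $W\ge(\beta^2-o(1))\gamma L^2\Lambda^2/\pi^2$. Let $\beta\to1$.

(b) Put $T=\log(1/\epsilon)$. Fact 1, applied to the scalar data $x_k=f_k=-\gamma k$ and $g_k=1$, gives $W\ge1/\gamma$. This settles the case $\gamma\le1/T$.

For $1/T<\gamma<2/L$, choose an even $n$ between $\frac14\sqrt{T/\gamma}$ and $\frac12\sqrt{T/\gamma}$. This is possible for large $T$. Then

$$n\log\max\{2,\gamma n\}\le\max\{n,\gamma n^2\}\le T/2,$$

so $\tau\le\sqrt\epsilon$. Since $\gamma n^2\ge T/16$, Proposition 1 gives $1/W\le16\pi^2/(L^2T)+4\sqrt\epsilon/L$. □

**Remark.** For $L<2$, the fixed-step results apply to the default $\gamma=1$, which Corollaries 1 and 2 of Saab et al. (2022) cover only when $\epsilon>L/2$. Our estimates are asymptotic, however, and do not quantify performance at a particular floor such as $0.05$. The examples rely on prescribed zeros of the partial derivatives, and we do not claim that they are typical or quadratic.

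## 5. Conclusion

With exact gradients and a fixed step size $\gamma<2/L$, a small floor slows MADAGRAD by only a polylogarithmic factor. On smooth non-convex functions, the worst-case constant is asymptotically $\gamma L^2\Lambda^2/\pi^2$, and the best tuning of $\gamma$ reduces it to order $\log(1/\epsilon)$. On strongly convex functions, the factor is at most of order $\Lambda^2/\log^2\Lambda$. This is attained for sufficiently small $\mu$ in unrestricted dimension. The sharp order at a fixed condition number, and the stochastic setting, are not settled here.

## Appendix

**Proof of Lemma 4.** Choose $J$ so that $m_*=2^J\in(\Lambda/16,\Lambda/8]$, and put $P=8m_*$. All other constants are fixed before $\epsilon$ is taken small.

Write $\Phi_G=B(G,S;\cdot)-\Gamma_G/L$, where $\Gamma_G(t)=\sum_u(G(u+t)-G(u))^2$ and

$$B(G,S;t)=\begin{cases}-\sum_vS(v)\sum_{v-t<u\le v}G(u),&t>0,\\ \phantom{-}\sum_vS(v)\sum_{v<u\le v-t}G(u),&t<0.\end{cases}$$

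The form $B$ is bilinear, and

$$|B(G,S;t)|\le|t|\,\Big(\sum_v|S(v)|\Big)\sup\{|G(u)|:\operatorname{dist}(u,\operatorname{supp}S)\le|t|\}.\tag{12}$$

The same holds for the periodic carrier, with $v$ running over one period.

Let $A_m=(1,2,\dots,m,\dots,2,1)$. Its entries sum to $m^2$, and we call a nonzero multiple of it a *tent*. Along a tent that follows a zero, $\chi$ starts at $\epsilon$ and grows by a factor of at most $\max\{1,\gamma m\}$ per step. For $m\le m_*$ and small $\epsilon$, it therefore satisfies

$$\chi\le\epsilon\max\{1,\gamma m_*\}^{2m_*}\le\sqrt\epsilon.\tag{13}$$

*Step 1: short lags.* Put $\kappa=\min\{1,L/8\}$, $\rho=1-\gamma\kappa\in(0,1)$ and $\delta=1/(2\kappa)$. Consider the reference sequences

$$G^\circ(u)=\rho^{\max\{u,0\}},\qquad X^\circ=G^\circ/\kappa,\qquad S^\circ(u)=-\gamma\rho^u\mathbf 1_{u\ge0}.$$

The increments of $X^\circ$ are $S^\circ$. The identity $2a(a-b)=a^2-b^2+(a-b)^2$ and telescoping give

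$$B(G^\circ,S^\circ;t)=\delta t+\delta\,\Gamma_{G^\circ}(t).$$

Also $\Gamma_{G^\circ}(t)\ge|t|\Gamma_{G^\circ}(1)$, because $G^\circ$ is monotone.

For an integer $M$ to be fixed below, define the profile

$$G(u)=\begin{cases}1+(u+1)/M,&-M\le u\le-1,\\\rho^u,&0\le u<M,\\0,&\text{otherwise.}\end{cases}$$

On the initial ramp, $\chi\le\epsilon\max\{1,\gamma M\}^M$. Since $G(-1)=G(0)$, we have $\chi(0)=1$. The learning rate remains $1$ for $u<M$, because the secant ratio is $1/\kappa\ge1$. Thus $\sum_u|S-S^\circ|\le C\rho^M$ for small $\epsilon$, where constants in this step are independent of $M$.

Write $G^\circ-G=e_1+e_2$, with

$$e_1(u)=\min\{1,(-1-u)/M\}\mathbf 1_{u\le-1},\qquad e_2(u)=\rho^u\mathbf 1_{u\ge M}.$$

By (12) and the monotonicity of $e_1$, both $|B(e_1,S^\circ;t)|$ and $\Gamma_{e_1}(t)$ are at most $C|t|\min\{1,|t|/M\}$. For $t\neq0$, each of $|B(e_2,S^\circ;t)|$, $|B(G,S^\circ-S;t)|$ and $\Gamma_{e_2}(t)$ is at most $C\rho^M|t|$. All these errors are at most $CM^{-1/2}|t|^{3/2}$.

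Since $\Gamma_G\le2\Gamma_{G^\circ}+4\Gamma_{e_1}+4\Gamma_{e_2}$ and $\delta\ge4/L$, we obtain

$$\Phi_G(t)\ge\delta t+c_0|t|-CM^{-1/2}|t|^{3/2},\qquad c_0=2\Gamma_{G^\circ}(1)/L.\tag{14}$$

*Step 2: intermediate lags.* For $2\le m\le m_*$ and $\alpha,\beta\in(0,1]$, put $a=\alpha/\sqrt m$ and $b=\beta/\sqrt m$. Consider the following profile, starting at $u=0$:

$$G=(aA_m,\ 0,\ \underbrace{b,\dots,b}_{m+1},\ 0,\ -aA_m).$$

At the last $m$ entries equal to $b$, we have $\chi=1$. By (12) and (13), all other steps together change $B$ by at most $C\sqrt\epsilon\,m^2|t|$.

With those other steps removed, $X$ is maximal on the positive tent and minimal on the negative tent. Every term $G(u)(X(u)-X(u+t))$ with $u$ in a tent is then nonnegative. For $|t|\ge4m$, these terms sum to $am^2\cdot\gamma bm=\gamma\alpha\beta m^2$.

The entries equal to $b$ contribute at most $2\gamma\beta^2|t|$ in absolute value. Also $\Gamma_G(t)\le C\alpha^2\min\{|t|,m\}^2+C\beta^2$. Therefore, for $t\ne0$,

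$$\Phi_G(t)\ge\gamma\alpha\beta m^2\mathbf 1_{|t|\ge4m}-C\alpha^2\min\{|t|,m\}^2-C(\beta^2+\sqrt\epsilon\,m^2)|t|.\tag{15}$$

For each $m=2,4,\dots,2^J$, take two such profiles, with

$$(\alpha,\beta)=(\theta_1m^{-1/4},m^{-1/4})\quad\text{and}\quad(\alpha,\beta)=(\theta_1J^{-3/2},J^{-1/2}),$$

where $\theta_1\in(0,1]$. Put $F(t)=|t|^{3/2}+t^2/J^2$, and sum (15) over these $2J$ profiles.

If $8\le|t|\le P$, one of the scales lies in $[|t|/8,|t|/4]$, so the first terms sum to at least $c\theta_1F(t)$. The second terms sum to at most $C\theta_1^2F(t)$ in absolute value. The last terms sum to at most $C|t|$ in absolute value, since $\sum\beta^2\le C$. For a small constant $\theta_1$, the total is thus at least $cF(t)-C|t|$. Enlarging $C$ covers $1\le|t|<8$.

Multiply these profiles by a common small constant, so that their total is at least $3c_1F(t)-c_0|t|$ for some constant $c_1>0$. Then fix $M$ so that $CM^{-1/2}\le c_1$ in (14). Let $\mathcal F$ consist of the $2J$ scaled profiles and the profile of Step 1. We have proved

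$$\Phi(t):=\sum_{G\in\mathcal F}\Phi_G(t)\ge\delta t+2c_1F(t)\qquad(1\le|t|\le P).\tag{16}$$

Each support spans at most $\max\{2M,5m_*+1\}<P$ integers. Hence $\Phi(t)=\Phi(\pm P)$ whenever $\pm t\ge P$.

*Step 3: the carrier.* Fix $\theta_2\in(0,1]$ with $4\theta_2^2/L\le c_1$. Put $a=\theta_2/(J\sqrt{m_*})$ and, starting at $u=0$,

$$G_*=(aA_{m_*},\ 0,\ b,\ b).$$

The last two steps are $-\gamma\epsilon b$ and $-\gamma b$. The other steps do not depend on $b$.

The product $\eta_0\zeta_0$ is continuous and unbounded as a function of $b>0$. By (13), its limit as $b\to0$ is at most $C\sqrt\epsilon\,m_*^2<\delta$. Choose $b$ so that $\eta_0\zeta_0=\delta$. Then

$$\eta_0^2\ge\frac{a^2m_*^4}P=\frac{\theta_2^2m_*^2}{8J^2}\ge cN,$$

which proves (a). Moreover, $\gamma b\cdot am_*^2\le\delta P$, so $\gamma ab\le8\delta/m_*$ and $b\le CJ/\sqrt{m_*}=o(1)$.

Within distance $|t|$ of the step $-\gamma b$, the periodic gradient is at most $b+a|t|$. Its squared differences at lag $t$, summed over a period, are at most $4m_*a^2t^2+16b^2$. Thus (12) and (13) give, for $1\le|t|\le P$,

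$$\begin{aligned}\Phi_*(t)&\ge-\gamma b|t|(b+a|t|)-C\sqrt\epsilon\,m_*^2|t|-\frac{4\theta_2^2t^2}{LJ^2}-\frac{16b^2}L\\&\ge-o(1)|t|^{3/2}-c_1t^2/J^2\ \ge\ -c_1F(t).\end{aligned}\tag{17}$$

Here we used $t^2/m_*\le\sqrt{8/m_*}\,|t|^{3/2}$.

*Step 4: all lags.* For $1\le|t|\le P$, (16) and (17) give $\Psi(t)\ge c_1F(t)\ge c_1$.

Over one period, the carrier moves by $-\sqrt P\zeta_0$ and its gradients sum to $\sqrt P\eta_0$. Hence $\Phi_*(t+P)=\Phi_*(t)+\delta P$, so $\Phi_*(t)-\delta t$ is periodic. By (17), it is at least $-c_1F(P)-\delta P$ everywhere. For $|t|>P$ and small $\epsilon$, we conclude that

$$\Psi(t)\ge\big(2c_1F(P)-\delta P\big)-c_1F(P)-\delta P\ge c_1P^{3/2}-2\delta P\ge c_1.$$

This proves (b). □
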